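\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[ruled]{algorithm2e}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\bP}{\boldsymbol{\Pi}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\Ev}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\normP}[1]{|\!|\!|#1|\!|\!|_p}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{The Number of Shifted Linear Solves Needed to Estimate\\ the Schatten $p$-norm for Fixed Non-integer $p$}
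\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dudley, Saibaba and Alexanderian suggested rational approximation as a way to improve their Monte Carlo estimators for the Schatten $p$-norm of a positive semidefinite matrix. We determine how far any method based on products and shifted linear solves can go. Fix a non-integer $p>1$. In exact arithmetic, the number of products and solves needed to estimate the norm of an $n\times n$ matrix to relative error $\varepsilon\le1/2$, with probability $2/3$, is
\[
\min\Big\{n,\ \frac1\varepsilon+L\,\frac{\ln(2+1/(\varepsilon^2L))}{\ln(2+\varepsilon^2L)}\Big\},\qquad L=\ln n,
\]
up to factors that depend only on $p$. The lower bound allows randomized and adaptive choices of the vectors and of complex shifts. The matching estimator uses only negative real shifts. At constant accuracy the count is of order $\ln n/\ln\ln n$, whereas it is bounded for integer $p$. We also show that methods which choose their shifts in advance need at least order $\ln n$ queries, so no fixed rational approximation of $x^p$ is optimal at constant accuracy.
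\end{abstract}

\section{Introduction}
For a symmetric positive semidefinite (SPSD) matrix $\A\in\R^{n\times n}$ and $p\ge1$, the Schatten $p$-norm is
\[
\normP{\A}=\big(\tr(\A^p)\big)^{1/p}.
\]
Motivated by optimal experimental design, Dudley, Saibaba and Alexanderian~\cite{DSA} estimate it by averaging quadratic forms $\w^T\A^p\w$ over random vectors $\w$. For integer $p$, the number of matrix-vector products they need does not depend on $n$. For other $p$ they replace $\A^p$ by a polynomial, and their bound on its degree grows with the condition number. They name rational approximation as an alternative, observing that the degree is then small but the evaluation can be expensive.

The expense is one shifted linear solve per pole and per vector. In this article we ask how many such solves are unavoidable, and in particular whether they restore a cost independent of $n$. We allow any algorithm that accesses $\A$ as follows.

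\begin{definition}\label{def:model}
A \emph{query} is a pair $(z,\bv)$ with $z\in\C\cup\{\infty\}$ and $\bv\in\R^n$. Its answer is $\A\bv$ if $z=\infty$, the word ``singular'' if $z$ is an eigenvalue, and $(\A-z\I)^{-1}\bv$ otherwise. We write $Q_p(n,\varepsilon)$ for the least $m$ such that some randomized, adaptive algorithm with at most $m$ queries returns $X\ge0$ satisfying
\[
\mP\big(|X-\normP{\A}|\le\varepsilon\normP{\A}\big)\ge2/3
\]
for every SPSD matrix $\A\in\R^{n\times n}$. Algorithms are measurable, arithmetic is exact, and only queries are counted.
\end{definition}

\textbf{Related work}.
Nakatsukasa and Trefethen~\cite{NT} studied rational approximation of $x^p$ on $[0,1]$ for large $p$. For fixed non-integer $p$, Stahl's theorem~\cite{Stahl} shows that uniform error $\varepsilon/n$ takes degree of order $\ln^2(n/\varepsilon)$. Quadrature rules such as those of Hale, Higham and Trefethen~\cite{HHT} use $O(\ln\kappa\,\ln(1/\varepsilon))$ poles on a spectral interval with large endpoint ratio $\kappa$. Only eigenvalues within a factor $(n/\varepsilon)^{1/p}$ of the largest one matter. Combining such a rule with the Hutch++ trace estimator~\cite{MMMW} therefore leads to $O(\varepsilon^{-1}\ln(n/\varepsilon)\ln(1/\varepsilon))$ queries. Musco et al.~\cite{MNSUW} also used linear system solvers to estimate Schatten norms, with running time as the cost.

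The closest lower bounds concern products alone. Building on Chewi et al.~\cite{Chewi}, Derezi\'nski, Epperly and Meyer~\cite{DEM} showed that $\tr f(\A)$ is hard to estimate when $f$ is hard to approximate by polynomials. Musco, Musco, Shah, Urschel and West~\cite{MMSUW} showed that, in high dimension, $m$ products reveal little about the spectrum beyond its first $4m$ moments. These arguments compare fixed spectra with matching moments and different multiplicities. A shifted solve separates such spectra at once, because a shift near an eigenvalue measures its multiplicity. We know of no earlier lower bound on $Q_p(n,\varepsilon)$ that grows with $n$ for fixed $p$ and $\varepsilon$.

\textbf{Our approach and contributions}.
Put $L=\ln n$ and
\[
\Psi(L,\varepsilon)=L\,\frac{\ln\big(2+1/(\varepsilon^2L)\big)}{\ln(2+\varepsilon^2L)}.
\]
Our main result (Theorem~\ref{thm:main}) is that, for fixed non-integer $p>1$, all $n\ge2$ and all $0<\varepsilon\le1/2$,
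\begin{equation}\label{eq:main}
Q_p(n,\varepsilon)\asymp\min\big\{n,\ \varepsilon^{-1}+\Psi(L,\varepsilon)\big\},
\end{equation}
where $\asymp$ hides factors depending only on $p$. Table~\ref{tab} lists some cases.

\begin{table}[!ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\varepsilon$ & constant & $L^{-1/2}$ & $L^{-1}$ & at most $(L\ln L)^{-1}$\\
\hline
$Q_p(n,\varepsilon)$ & $L/\ln L$ & $L$ & $L\ln L$ & $\min\{n,\varepsilon^{-1}\}$\\
\hline
\end{tabular}
\caption{Order of the optimal number of queries for fixed non-integer $p>1$ and large $n$.}
\label{tab}
\end{table}

The article has three parts.
\begin{enumerate}
\item In Section~\ref{sec:upper} we construct an estimator that attains~\eqref{eq:main}. Its poles are adaptive and random, and the costs of sampling and of approximation add instead of multiplying.
\item In Section~\ref{sec:lower} we prove the matching lower bound. The hard matrices have eigenvalues on a geometric grid, with random multiplicities. Whatever poles are used, most grid points carry a localized change of multiplicities that these poles cannot detect and that alters $\tr(\A^p)$.
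\item In Section~\ref{sec:nonadaptive} we show that shifts chosen in advance need $\Omega(\ln n)$ queries, even if $\varepsilon=1/2$ and the norm is known within a constant factor.
\end{enumerate}

\section{Background}
Unless stated otherwise, $p>1$ is a fixed non-integer, and
\[
k=\lfloor p\rfloor,\qquad\alpha=p-k,\qquad\beta=\min\{\alpha,1-\alpha\}.
\]
The letters $c,C$ and the constants in $O(\cdot)$ are positive, depend at most on $p$, and may change from line to line. The function $\Psi$ decreases in $\varepsilon$. It changes by a bounded factor when either argument is multiplied by a constant.

\subsection{Trace Estimators}
Let $\w$ be a standard Gaussian vector and $\B$ a symmetric matrix. Then $\w^T\B\w$ has mean $\tr(\B)$ and variance $2\|\B\|_F^2$. If $\B\ne0$ is SPSD and $\delta>0$, then
\begin{equation}\label{eq:smallball}
\mP\big(\w^T\B\w\ge\tr(\B)/\delta\big)\le\delta,\qquad
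\mP\big(\w^T\B\w\le\delta\,\tr(\B)\big)\le\sqrt{e\delta}.
\end{equation}
Both follow from Markov's inequality. For the second, use $\Ev e^{-t\w^T\B\w}\le(1+2t\,\tr\B)^{-1/2}$ with $t=1/(2\delta\,\tr\B)$.

We use Hutch++~\cite{MMMW} in the following form. For an integer $s\ge1$, let $\bP$ be the orthogonal projector onto the range of $\B\boldsymbol\Omega$, where $\boldsymbol\Omega$ is Gaussian with $2s+3$ columns. With independent Gaussian vectors $\w_i$, set
\[
Z_s(\B)=\tr(\bP\B)+\frac1s\sum_{i=1}^s\w_i^T(\I-\bP)\B(\I-\bP)\w_i .
\]
This is an unbiased estimator of $\tr(\B)$ that uses $O(s)$ products with $\B$. By~\cite[proof of Theorem 10.5]{HMT}, $\Ev\|(\I-\bP)\B\|_F^2$ is at most twice the squared error of the best rank-$s$ approximation. Hence
\begin{equation}\label{eq:hutch}
\Var\,Z_s(\B)\le\frac4s\min_{\mathrm{rank}(\B')\le s}\|\B-\B'\|_F^2 .
\end{equation}

\subsection{Rational Approximation of Fractional Powers}
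For $x\ge0$ we have the classical representation
\[
x^p=\int_\R F_u(x)\,du,\qquad F_u(x)=\frac{\sin\pi\alpha}{\pi}\,\frac{e^{\alpha u}x^{k+1}}{x+e^u},
\]
and the integrand satisfies
\begin{equation}\label{eq:tails}
0\le F_u(x)\le\min\{e^{\alpha u}x^k,\ e^{(\alpha-1)u}x^{k+1}\}.
\end{equation}
Let $g$ be a nonzero combination of finitely many functions $u\mapsto F_u(x)$ with nonnegative coefficients. Then $|(\ln g)'|\le1$ on $\R$. Also $g$ is analytic for $|\mathrm{Im}\,u|<\pi$, and $|g(u+\mathrm{i}v)|\le\sqrt2\,g(u)$ for real $u$ and $|v|\le\pi/2$. On the Bernstein ellipse with parameter $2$ around a unit interval with midpoint $u_0$, we thus have $|g|\le3g(u_0)$. By~\cite[Theorem 8.2]{ATAP}, the Chebyshev interpolant $g_d$ of degree $d$ satisfies
\begin{equation}\label{eq:cheb}
|g-g_d|\le12\cdot2^{-d}g(u_0)\quad\text{on that interval}.
\end{equation}
For $\ell\ge1$, truncate the integral for $x^p$ to $|u|\le\lceil\ell/\beta\rceil$, and replace the integrand on each unit interval by its interpolant of degree $\ell$. This gives a rational function $r_\ell$ with $O(\ell^2)$ negative poles. Put $r_0=0$. By~\eqref{eq:tails} and~\eqref{eq:cheb},
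\begin{equation}\label{eq:rl}
|x^p-r_\ell(x)|\le C2^{-\ell}(x^k+x^{k+1}),\qquad x\ge0,\ \ell\ge0.
\end{equation}
A product with $r_\ell(\A)$ costs $O(\ell^2)$ queries.

\section{A Rational Monte Carlo Estimator and its Analysis}\label{sec:upper}
We first estimate a single quadratic form $\w^T\A^p\w$ (Section~\ref{sec:form}). We then correct its sampling error without returning to the small eigenvalues (Section~\ref{sec:count}).

\subsection{Estimating One Quadratic Form}\label{sec:form}
Let $g(u)=\w^TF_u(\A)\w$, so that $\w^T\A^p\w=\int g$. Once $\A^{k+1}\w$ is known, each value of $g$ costs one solve, with shift $-e^u$. The next result uses two classical devices: importance sampling, and Bakhvalov's combination of interpolation with random sampling~\cite{Bakh}.

\begin{proposition}[Quadrature]\label{prop:quad}
Let $g\ne0$, let $I$ be an interval of integer length $M\ge1$, and let $0<\varepsilon\le1/2$. There is an unbiased estimator of $\int_Ig$ with variance $O(\varepsilon^2(\int_Ig)^2)$ that uses $O(\Psi(M,\varepsilon))$ values of $g$.
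\end{proposition}
\begin{proof}
Put $R=\varepsilon^2M$, and suppose first that $R\ge2$. Divide $I$ into $\lceil4M/\ln R\rceil$ equal cells. Let $\hat g$ be the step function that agrees with $g$ at their midpoints. Since $|(\ln g)'|\le1$, we have $R^{-1/8}\le g/\hat g\le R^{1/8}$. Draw $u$ with density proportional to $\hat g$. The variable $(\int_I\hat g)\,g(u)/\hat g(u)$ has mean $\int_Ig$ and lies in $[0,R^{1/4}\int_Ig]$, so its variance is at most $R^{1/4}(\int_Ig)^2$. Average $\lceil R^{1/4}\varepsilon^{-2}\rceil=\lceil MR^{-3/4}\rceil$ independent copies. The total cost is $O(M/\ln R)$.

Now suppose that $R<2$. Divide $I$ into unit cells, with midpoint values $G_1,\dots,G_M$. Their sum $G$ is at most $e^{1/2}\int_Ig$. On cell $j$, integrate exactly the Chebyshev interpolant of degree
\[
d_j=\big\lceil\log_2\big(2+G_j/(\varepsilon^2G)\big)\big\rceil,
\]
and add the interpolation error at an independent uniform point of the cell. The sum over all cells is unbiased. By~\eqref{eq:cheb}, its variance is at most $144\sum_jG_j^24^{-d_j}\le144\varepsilon^2G^2$. By concavity of the logarithm, the cost is $O(M\ln(2+1/R))$.
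\end{proof}

\begin{proposition}[One sample]\label{prop:one}
Let $\A\ne0$ be SPSD, let $\w$ be standard Gaussian, and let $1/n\le\varepsilon\le1/2$. With $O(\Psi(L,\varepsilon))$ queries one can compute $Y_\varepsilon(\w)$ such that, with probability at least $0.98$,
\[
|Y_\varepsilon(\w)-\w^T\A^p\w|\le\varepsilon\,\w^T\A^p\w
\quad\text{and}\quad
c\,\tr(\A^p)\le\w^T\A^p\w\le C\,\tr(\A^p).
\]
\end{proposition}
\begin{proof}
By~\eqref{eq:smallball}, with probability at least $0.99$ we have $c\,\tr(\A^r)\le\w^T\A^r\w\le C\,\tr(\A^r)$ for all $r\in\{1,k,p,k+1\}$. Assume this event. If $\lambda$ is the largest eigenvalue, each of these forms lies in $[c\lambda^r,Cn\lambda^r]$.

For any constant $C'$, an interval $I$ of integer length $O(L)$ centered at $\ln(\w^T\A\w)$ therefore contains $[\ln\lambda-C'L,\ln\lambda+C'L]$. By~\eqref{eq:tails}, the integral of $g$ outside $I$ is at most $Cn^{1-\beta C'}\lambda^p$. For large $C'$ this is at most $\frac\varepsilon2\w^T\A^p\w$. Apply Proposition~\ref{prop:quad} on $I$ with accuracy $c\varepsilon$, and use Chebyshev's inequality.
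\end{proof}

\subsection{Number of Queries Used by the Estimator}\label{sec:count}
Algorithm~\ref{alg} uses one of the functions $r_\ell$ as a control variate. Its trace is estimated through a telescoping sum, following the multilevel idea of Hallman and Troester~\cite{HT}. The algorithm returns $0$ if the pilot vector satisfies $\A\w'=0$ or the pilot value is not positive.

\begin{algorithm}[!ht]
\caption{Rational Monte Carlo estimator}\label{alg}
\textbf{Input:} query access to an SPSD matrix $\A$, and $\varepsilon\in[1/n,1/2]$\;
Set $K=\lceil1/\varepsilon\rceil$, $\ell_*=\lceil2\log_2K\rceil$ and $s_\ell=\lceil K/\ell^4\rceil$\;
Draw independent standard Gaussian vectors $\w'$ and $\w$\;
Compute the pilot value $Y_{1/2}(\w')$, set $t=(Y_{1/2}(\w')/K)^{1/p}$, and replace $\A$ by $\A/t$\;
Using fresh randomness in each estimator, compute
\[
Y=Y_\varepsilon(\w)-\w^Tr_{\ell_*}(\A)\w+\sum_{\ell=1}^{\ell_*}Z_{s_\ell}\big(r_\ell(\A)-r_{\ell-1}(\A)\big)
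\]
\textbf{Return} $X=t\,(\max\{Y,0\})^{1/p}$\;
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $p>1$ be a non-integer, $n\ge2$ and $0<\varepsilon\le1/2$. Then
\[
Q_p(n,\varepsilon)\le C\min\{n,\ \varepsilon^{-1}+\Psi(L,\varepsilon)\},
\]
and only products and negative real shifts are needed.
\end{theorem}
\begin{proof}
The matrix is determined by $n$ products. After rescaling $\varepsilon$, it thus suffices to show that Algorithm~\ref{alg} has relative error $O(\varepsilon)$ with probability $2/3$ and has the stated cost. We may assume $\A\ne0$. The cost is
\[
O\Big(\Psi(L,\varepsilon)+\sum_{\ell\le\ell_*}\ell^2s_\ell\Big)=O\big(\Psi(L,\varepsilon)+K+\ell_*^3\big)=O\big(\Psi(L,\varepsilon)+K\big).
\]
By Proposition~\ref{prop:one}, with probability at least $0.98$ the rescaled matrix has $cK\le\tr(\A^p)\le CK$. Condition on such a pilot value. Since $0<2k-p<p$ and $p>1$,
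\[
(x^k+x^{k+1})^2\le x^p(1+x)^{p+2}\le Cx^p(1+x^p)^3 .
\]
Every eigenvalue $x$ after the $s_\ell$ largest has $x^p\le CK/s_\ell\le C\ell^4$. By~\eqref{eq:hutch} and~\eqref{eq:rl}, the $\ell$th term of the sum in $Y$ has variance at most
\[
Cs_\ell^{-1}\,4^{-\ell}K\ell^{12}\le C4^{-\ell}\ell^{16}.
\]
The sum therefore estimates $\tr\,r_{\ell_*}(\A)$ without bias and with variance $O(1)$.

All eigenvalues have $x^p\le CK$, so $\|\A^p-r_{\ell_*}(\A)\|_F^2\le C4^{-\ell_*}K^4\le C$. Hence the form $\w^T(\A^p-r_{\ell_*}(\A))\w$ estimates the rest of the trace with variance $O(1)$. Finally, $|Y_\varepsilon(\w)-\w^T\A^p\w|\le C\varepsilon K=O(1)$ with probability at least $0.98$. By Chebyshev's inequality, $|Y-\tr(\A^p)|\le C\varepsilon\,\tr(\A^p)$ with overall probability at least $0.9$. Taking the positive part and the $p$th root does not increase the relative error.
\end{proof}

\section{Hard Matrices and their Analysis}\label{sec:lower}
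We reduce the problem to one about measures on the line (Section~\ref{sec:game}) and construct perturbations that a given set of poles cannot detect (Section~\ref{sec:null}). These perturbations depend on the poles, which in turn depend on the input. Section~\ref{sec:shear} deals with this circularity. The lower bounds follow in Sections~\ref{sec:needed} and~\ref{sec:nonadaptive}. We write $\TV$ for the total variation distance between the laws of two random variables.

\subsection{Reduction to Rational Moments}\label{sec:game}
\begin{definition}
In the \emph{moment game}, a finitely supported measure $\nu$ on $(0,\infty)$ of mass $n$ is unknown. In round $t=1,\dots,m$, a player chooses $z_t\in\C\cup\{\infty\}$. If $z_t$ is an atom of $\nu$, the player is told so, and $z_t$ is replaced by $\infty$. Put
\[
\pi_t(x)=\prod_{s\le t,\ z_s\ne\infty}(x-z_s)(x-\bar z_s),\qquad q_t=\pi_t^4,\qquad
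\mathcal R_t=\{P/q_t:\ \deg P\le8t\},
\]
where $P$ is a real polynomial. The player then learns $\int f\,d\nu$ for all $f\in\mathcal R_t$.
\end{definition}

The spaces $\mathcal R_t$ increase with $t$ and contain the constants. Let $\A_\nu=\U\bL\U^T$, where $\U$ is a Haar orthogonal matrix and $\bL$ is diagonal with the atoms of $\nu$ as its eigenvalues. Their multiplicities are the masses, rounded up or down so that they sum to $n$. The next result extends to adaptive poles the reductions for products in~\cite{Chewi,MMSUW}.

\begin{proposition}[Reduction]\label{prop:reduce}
For every algorithm with $m\ge1$ queries there is a randomized player with $m$ rounds that has the following property. If $\nu$ has $N'$ atoms, each of mass at least $d_0\ge20m$, then the player's output on $\nu$ and the algorithm's output on $\A_\nu$ are within total variation distance $CN'(m^3/d_0)^{1/2}$.
\end{proposition}
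\begin{proof}
The player uses the shifts requested by the algorithm and passes on any answer ``singular''. We construct the other answers in three steps.

\paragraph{Simulation from Gram matrices.}
Let $\mathbf G=[\g_1,\dots,\g_m]\in\R^{n\times m}$ be standard Gaussian. Suppose that in round $t$ we are given
\[
\Gamma(f)=\mathbf G^Tf(\bL)\mathbf G\quad\text{for all }f\in\mathcal V_t=\{P/\pi_t^2:\deg P\le4t\}.
\]
We generate $\U$ only as needed. We maintain a subspace $\mathcal H$ and the images under $\U$ of a basis of $\mathcal H$. After round $t$, each basis vector is stored as an expression $\sum_{j\le t}(P_j/\pi_t)(\bL)\g_j$ with known polynomials $P_j$ of degree at most $2t$. Inner products between such expressions can be read from $\Gamma$ on $\mathcal V_t$.

Consider the query $(z_t,\bv)$. If $\bv\notin\U\mathcal H$, adjoin to $\mathcal H$ the normalized component of $\g_t$ orthogonal to $\mathcal H$. Map it to the normalized component of $\bv$ orthogonal to $\U\mathcal H$. Now $\U^T\bv$ has a known expression. So do the real and imaginary parts of $(\bL-z_t\I)^{-1}\U^T\bv$, or the vector $\bL\U^T\bv$ if $z_t=\infty$, and the degree bound is preserved. Adjoin these vectors to $\mathcal H$ one at a time. Map each new orthonormal direction to a uniformly random unit vector orthogonal to the current $\U\mathcal H$. The answer to the query is then known.

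Given its restriction to $\mathcal H$, a Haar matrix is a uniformly random isometry from $\mathcal H^\perp$ onto $(\U\mathcal H)^\perp$. The vector $\g_t$ is independent of everything used before round $t$, and $\dim\mathcal H\le3m<n$. Each extension therefore has the correct conditional law, and the simulation is exact.

\paragraph{Gaussian approximation.}
If $\nu=\sum_i\nu_i\delta_{x_i}$, then $\Gamma(f)=\sum_if(x_i)\W_i$ for independent $m\times m$ Wishart matrices $\W_i$. Their degrees of freedom are the multiplicities. We replace $\W_i$ by $\nu_i\I+\sqrt{2\nu_i}\,\mathbf Z_i$, where the $\mathbf Z_i$ are independent standard Gaussian elements of the space of symmetric matrices with the Frobenius inner product. This approximation is due to~\cite{JL,BDER}. We verify the quantitative form that we need.

A Wishart matrix $\W$ with $d$ degrees of freedom has log-density gradient $\mathbf S=((d-m-1)\W^{-1}-\I)/2$. Its standard moments (see~\cite{vR} for the inverse moments) are $\Ev\W=d\I$, $\Ev\|\W-d\I\|_F^2=dm(m+1)$, and
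\[
\Ev\W^{-1}=\frac{\I}{d-m-1},\qquad\Ev\,\tr\W^{-2}=\frac{m(d-1)}{(d-m)(d-m-1)(d-m-3)}.
\]
For $d\ge10m$ they give
\[
\Ev\Big\|\mathbf S+\frac{\W-d\I}{2d}\Big\|_F^2
=\frac m4\Big(\frac{(d-1)(d-m-1)}{(d-m)(d-m-3)}-1\Big)-\frac{m(m+1)}{4d}
=O(m^3/d^2).
\]
By the Gaussian logarithmic Sobolev inequality~\cite{Gross}, the relative entropy of $\W$ with respect to $d\I+\sqrt{2d}\,\mathbf Z$ is at most $d$ times this quantity. Changing $d$ by at most one in the Gaussian law costs relative entropy $O(m/d+m^2/d^2)$. By Pinsker's inequality, all the replacements together cost $CN'(m^3/d_0)^{1/2}$ in total variation. On data that cannot arise from Wishart matrices, the simulator may act arbitrarily.

\paragraph{Simulation from moments.}
After the replacement, $f\mapsto\Gamma(f)$ is a Gaussian process with mean $(\int f\,d\nu)\I$. Its orthonormal matrix coordinates are independent, and each has covariance $2\int f_1f_2\,d\nu$ at the pair $(f_1,f_2)$. For $f_1,f_2\in\mathcal V_t$, both $f_1$ and $f_1f_2$ lie in $\mathcal R_t$. The player can therefore sample $\Gamma$ on $\mathcal V_t$ conditionally on its values on $\mathcal V_{t-1}$. Since $\mathcal V_t$ is chosen from the earlier data, this gives the correct joint law.
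\end{proof}

\subsection{Perturbations that the Poles Cannot Detect}\label{sec:null}
Fix $x_0,\Delta>0$ and the grid $x_i=x_0e^{\Delta i}$, $i\in\mathbb Z$. Let $q$ be a monic real polynomial of degree at most $D$ that is nonnegative on $\R$. The \emph{level} of a root $z$ is $\Delta^{-1}\ln(|z|/x_0)$, which is $-\infty$ for $z=0$. Roots are counted with multiplicity.

\begin{definition}
An integer $j$ is \emph{exposed} by $q$ if, for some integer $r\ge1$, at least $r$ roots have their level in $[j-2r,j+2r]$. Otherwise $j$ is \emph{hidden}.
\end{definition}

An index exposed by $q$ is also exposed by its multiples. Moreover,
\begin{equation}\label{eq:exposed}
\text{at most $13D$ indices are exposed.}
\end{equation}
To see this, choose one witnessing interval for each exposed index. By the Vitali covering lemma, there is a disjoint subfamily whose triples cover all these intervals. The numbers $r$ in the subfamily sum to at most $D$, and each triple contains $12r+1\le13r$ integers.

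Alternating weights on a geometric grid can annihilate all integer moments, as is known from the lognormal moment problem~\cite{Leipnik}. The following is a finite version that tolerates poles.

\begin{proposition}[Localized perturbation]\label{prop:null}
Let $j$ be hidden, and suppose that $q(x_i)\ne0$ for $|i-j|\le D+k+1$. There is a real vector $u=u^{(j)}$ supported on these indices, with $u_j=1$, such that
\begin{enumerate}
\item (Invisibility): $\sum_iu_ix_i^{-p}P(x_i)/q(x_i)=0$ whenever $\deg P\le D$;
\item (Decay): $|u_i|\le Be^{-\beta\Delta|i-j|}$ for all $i$;
\item (Effect): $|\sum_iu_i|\ge1/B$.
\end{enumerate}
Here $B=\exp(C(1+1/\Delta))$ does not depend on $q$ or $D$.
\end{proposition}
\begin{proof}
By rescaling, assume that $j=0$ and $x_0=1$. The $r$th closest root level to $0$ is at distance more than $2r$. In particular no root has modulus one. Let $\kappa$ be the number of roots with $|z|<1$, and put
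\[
S=\{-(\kappa+k+1),\dots,D+1-\kappa\},\qquad\omega(x)=\prod_{i\in S}(x-x_i).
\]
Then $|S|=D+k+3$. With $z$ running over the roots of $q$, define
\[
\tilde q(x)=\prod_{|z|<1}\Big(1-\frac zx\Big)\prod_{|z|>1}\Big(1-\frac xz\Big),\qquad
\tilde\omega(x)=\prod_{i\in S,\,i<0}\Big(1-\frac{x_i}x\Big)\prod_{i\in S,\,i\ge0}\Big(1-\frac x{x_i}\Big).
\]
On $\C\setminus(-\infty,0]$, the function $\varphi(x)=x^{\alpha-1}\tilde q(x)/\tilde\omega(x)$ is a nonzero real multiple of $x^pq(x)/\omega(x)$. Let $v_i$ be its residue at $x_i$ for $i\in S$, and let $v_i=0$ otherwise. We will take $u=v/v_0$.

\paragraph{Invisibility.}
The sum $\sum_iv_ix_i^{-p}P(x_i)/q(x_i)$ is a multiple of the divided difference $\sum_{i\in S}P(x_i)/\omega'(x_i)$. This vanishes because $\deg P\le|S|-2$.

\paragraph{Decay.}
Let $\theta=\prod_{l\ge1}(1-e^{-\Delta l})$. Comparison with an integral gives $\theta\ge e^{-\pi^2/(6\Delta)}$, and clearly $\prod_{l\ge1}(1+e^{-\Delta l})\le1/\theta$. At $x_i$, the vanishing factor of $\tilde\omega$ has a derivative of modulus $1/x_i$. Extracting the larger term from each of the other factors gives
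\[
|v_i|=\frac{|\tilde q(x_i)|\,e^{\Delta(\alpha i-i(i+1)/2)}}{\prod_{l\in S\setminus\{i\}}(1-e^{-\Delta|i-l|})},\qquad i\in S.
\]
The denominator lies in $[\theta^2,1]$. The spacing of the root levels gives
\[
|\tilde q(x_i)|\le\prod_{r\ge1}\big(1+e^{\Delta(|i|-2r)}\big)\le2\theta^{-2}e^{\Delta|i|(|i|-1)/2},
\]
and also
\begin{equation}\label{eq:qlower}
|\tilde q(x)|\ge\prod_{r\ge1}\big(1-e^{-\Delta(2r-1)}\big)\ge\theta\qquad\text{for }1\le|x|\le e^\Delta .
\end{equation}
The exponent $\alpha i-i(i+1)/2+|i|(|i|-1)/2$ equals $-(1-\alpha)|i|$ for $i\ge0$ and $-\alpha|i|$ for $i<0$. Therefore
\begin{equation}\label{eq:v}
|v_i|\le2\theta^{-4}e^{-\beta\Delta|i|},\qquad|v_0|\ge\theta .
\end{equation}

\paragraph{Effect.}
We have $\varphi(x)=O(|x|^p)$ at zero and $\varphi(x)=O(|x|^{\alpha-3})$ at infinity. Integration around the cut gives
\[
\Big|\sum_iv_i\Big|=\frac{\sin\pi\alpha}{\pi}\,\Big|\int_0^\infty t^{\alpha-1}\frac{\tilde q(-t)}{\tilde\omega(-t)}\,dt\Big|.
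\]
The integrand does not change sign, since $q\ge0$ on $\R$ and $\tilde\omega(-t)>0$. For $1\le t\le e^{\min\{\Delta,1\}}$ we have $\tilde\omega(-t)\le8\theta^{-2}$ and $t^{\alpha-1}\ge1/t$. With~\eqref{eq:qlower}, this yields
\[
\Big|\sum_iv_i\Big|\ge\frac{\sin\pi\alpha}{8\pi}\,\theta^3\min\{\Delta,1\}.
\]
Divide by $v_0$, and use~\eqref{eq:v} and $\min\{\Delta,1\}\ge e^{-1/\Delta}$.
\end{proof}

\subsection{Adaptive Linear Observations}\label{sec:shear}
An \emph{adaptive linear observation} of $\xi\in\R^N$ evaluates a bounded number of linear functionals at $\xi$. Each functional, and the decision to stop, is a deterministic measurable function of the earlier values. Let $T(\xi)$ be the record of the values. We call $h:\R^N\to\R^N$ \emph{invisible} if $h(\xi)$ is a measurable function of $T(\xi)$ and is annihilated by all functionals used on $\xi$.

Let $\rho$ be the probability density proportional to $t^4(1-t)^4$ on $[0,1]$ and zero elsewhere.

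\begin{proposition}[Invisible displacements]\label{prop:shear}
Let $h$ be invisible. Then $T(\xi+h(\xi))=T(\xi)$ for all $\xi$. Let $\xi$ have independent coordinates with density $\rho$, and let $b,\eta\in\R^N$ be fixed. There is an absolute constant $C_*$ such that:
\begin{enumerate}
\item if $|h_i|\le\eta_i$ everywhere for all $i$, then $\TV(\xi+h(\xi),\xi)\le C_*\|\eta\|_2$;
\item if $|h_i-b_i|\le\eta_i$ everywhere for all $i$, then $\TV(T(\xi),T(\xi+b))\le C_*\|\eta\|_1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $\Phi_t(x)=x+th(x)$. Induction over the functionals shows that $T\circ\Phi_t=T$. Hence $h\circ\Phi_t=h$, and $\Phi_{-t}$ is the inverse of $\Phi_t$.

We claim that $\Phi_t$ preserves Lebesgue measure. Orthonormalize the functionals as they are chosen, skipping dependent ones, and complete them measurably to an orthonormal basis. Let $y(x)$ be the coordinates of $x$ in this basis. Each basis vector depends only on the earlier coordinates. Thus $x\mapsto y(x)$ is a bijection that preserves the norm and, by rotation invariance and induction, the standard Gaussian measure. It therefore preserves Lebesgue measure. The set on which exactly $r$ independent functionals are used is determined by $y_1,\dots,y_r$. On that set, $\Phi_t$ fixes these coordinates and translates the others by a function of them. The claim follows from Fubini's theorem.

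Let $F(x)=\prod_i\rho(x_i)$. By the claim, $\Phi_1(\xi)$ has density $F(x-h(x))$. For the first statement, integration along $\Phi_t$ and the Cauchy--Schwarz inequality give
\[
\int|F(x-h(x))-F(x)|\,dx\le\int|h^T\nabla F|\le\Big(\Ev\,(h^T\nabla\ln F)^2\Big)^{1/2}.
\]
The function $F$ is $C^2$ with compact support, and $h$ is bounded. We may thus differentiate $\int F(x+th(x))\,dx=1$ twice at $t=0$, which gives $\int h^T(\nabla^2F)h=0$. Consequently,
\[
\Ev\,(h^T\nabla\ln F)^2=-\Ev\,h^T(\nabla^2\ln F)h
=\Ev\sum_ih_i^2\Big(\frac4{\xi_i^2}+\frac4{(1-\xi_i)^2}\Big)\le C\|\eta\|_2^2 .
\]

For the second statement we may assume $\|\eta\|_1\le1$. Put $\omega_i(t)=\sup_{|s|\le\eta_i}|\rho(t+s)-\rho(t)|$, so that $\int\omega_i\le C\eta_i$. Expanding the product gives
\[
|F(x-h(x))-F(x-b)|\le\prod_i(\rho+\omega_i)(x_i-b_i)-\prod_i\rho(x_i-b_i).
\]
The right side has integral at most $\prod_i(1+C\eta_i)-1=O(\|\eta\|_1)$. This bounds $\TV(\Phi_1(\xi),\xi+b)$. Now apply $T$ to both variables.
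\end{proof}

We will use the first statement through the following \emph{two-point bound}. Let $E$ be a set of inputs on which a player succeeds. Suppose that $\TV(\xi+h(\xi),\xi)\le0.1$, and that $\xi$ and $\xi+h(\xi)$ both lie in $E$ with probability at most $\delta$. Then
\begin{equation}\label{eq:twopoint}
2\,\mP(\xi\in E)\le\mP(\xi\in E)+\mP(\xi+h(\xi)\in E)+0.1\le1.1+\delta .
\end{equation}

\subsection{Number of Queries Needed by Any Estimator}\label{sec:needed}
Suppose that an algorithm with $m\ge1$ queries meets the requirement of Definition~\ref{def:model}. Put $D=8m$ and $N=C_1m$, where $C_1$ is a multiple of $3$, depending only on $p$, such that $N/3\ge\max\{D+k+1,\,13000D\}$. Through Proposition~\ref{prop:sparse}, we assume that
\begin{equation}\label{eq:standing}
n\text{ is large in terms of }p,\qquad L^{-2}\le\varepsilon\le1/2,\qquad N\le L^2 .
\end{equation}
Define
\[
\Delta=\frac{L}{4pN},\qquad x_i=n^{-3/(4p)}e^{\Delta i},\qquad x_*=n^{-1/p},\qquad J=\{N/3+1,\dots,2N/3\}.
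\]
Thus $n^{1/2}\le x_i^{-p}\le n^{3/4}$ for $1\le i\le N$. Call $a\in\R^N$ \emph{admissible} if $L^{-2}\le a_i\le L^3$ for all $i$ and the sum $\sigma=\sum_ia_i$ is at least one. To such a vector we associate
\[
\nu=\sum_{i=1}^Na_ix_i^{-p}\delta_{x_i}+\Big(n-\sum_{i=1}^Na_ix_i^{-p}\Big)\delta_{x_*}.
\]
Up to rounding, $a_i$ is the contribution of the eigenvalue $x_i$ to $\tr(\A_\nu^p)$. Every atom has mass at least $n^{1/2}L^{-2}$, and
\[
|\tr(\A_\nu^p)-1-\sigma|=O(L^5n^{-1/4})\le\varepsilon .
\]
The error in Proposition~\ref{prop:reduce} tends to zero as $n\to\infty$. Hence there is a player whose output, for each admissible $a$, satisfies
\begin{equation}\label{eq:success}
|X^p-1-\sigma|\le C_0\varepsilon\sigma,\qquad2^{-p}\sigma\le X^p\le3\cdot2^p\sigma
\end{equation}
with probability at least $0.65$, where $C_0=4\cdot2^p$. We call~\eqref{eq:success} \emph{success}. Given a distribution of admissible vectors, we fix the player's randomness so that its average success probability is still at least $0.65$.

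The atoms do not depend on $a$, and the player's data are affine in $a$:
\[
\int f\,d\nu=nf(x_*)+\sum_ia_ix_i^{-p}\big(f(x_i)-f(x_*)\big),\qquad f\in\mathcal R_t.
\]
The player thus makes an adaptive linear observation of $a$. We extend its rules measurably to all data, so that the observation is defined on all of $\R^N$.

The polynomial $q_t$ vanishes at no atom, and $f-f(x_*)\in\mathcal R_t$. If $j\in J$ is hidden for $q_t$, Proposition~\ref{prop:null} therefore gives a vector $u^{(j)}\in\R^N$ that is annihilated by all functionals used through round $t$. Its explicit formula makes it a measurable function of the record. Unless a round is specified, ``hidden'' and ``exposed'' refer to $q_m$. By~\eqref{eq:exposed}, at most $|J|/1000$ indices are exposed.

\begin{proposition}[High accuracy]\label{prop:dense}
Under~\eqref{eq:standing}, we have $L\ln\big(1/(\varepsilon^2L)\big)\le C(L+m)$.
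\end{proposition}
\begin{proof}
Take $a_i=1+\xi_i$, where the $\xi_i$ are independent with density $\rho$. Let $h$ be the sum of $\pm u^{(j)}$ over the hidden $j\in J$, with each sign chosen to make the coordinate sum positive. Then $h$ is invisible. By Proposition~\ref{prop:null}, after enlarging the constant in $B$,
\[
|h_i|\le B\Big(1+\frac2{\beta\Delta}\Big)\le B^2,\qquad\sum_ih_i\ge\frac N{4B}.
\]
Displace $\xi$ by $h/(10C_*B^2\sqrt N)$. By Proposition~\ref{prop:shear}, this changes the law of $\xi$ by at most $0.1$ and leaves the output unchanged. It increases $\sigma$ by at least $c\sqrt N/B^3$.

Let $E$ be the set of points of $[0,1]^N$ at which the player succeeds. Two points of $E$ with the same output have values of $\sigma$ within $4C_0\varepsilon N$ of each other. If $c\sqrt N/B^3>4C_0\varepsilon N$, then~\eqref{eq:twopoint} with $\delta=0$ bounds the success probability by $0.55$, a contradiction. Hence $\varepsilon^2N\ge cB^{-6}$. Since $1/\Delta=4pC_1m/L$ and $N\le C_1Le^{m/L}$, we obtain $\varepsilon^2L\ge e^{-C(1+m/L)}$.
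\end{proof}

For larger $\varepsilon$, the fluctuations of this distribution are too small to matter. We add a few large contributions at random places, which we call \emph{spikes}.

\begin{proposition}[Low accuracy]\label{prop:sparse}
Under~\eqref{eq:standing}, we have $m\ge cL/\ln(2+\varepsilon^2L)$.
\end{proposition}
\begin{proof}
Let $\gamma\in(0,1)$ be an absolute constant with $C_*\gamma\le0.003$. Let $\mu\in(0,1)$ be a small constant depending on $p$, to be specified below. We distinguish two cases.
\begin{itemize}
\item[(I)] If $\mu/\varepsilon^2\ge1000$, put $s=\min\{\mu/\varepsilon^2,|J|/2\}\ge1000$ and $H=N/s\ge6$.
\item[(II)] Otherwise, put $H=7\cdot4^pN$.
\end{itemize}
Suppose, for a contradiction, that $m\le c_1L/\ln(2+\varepsilon^2L)$, with $c_1$ small in terms of $p$, $\mu$ and $\gamma$. Then $N\le L$, and so $H\le C\mu^{-1}(2+\varepsilon^2L)$ in both cases. In particular, all vectors $a$ drawn below are admissible. Moreover,
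\[
\Delta\ge\frac{\ln(2+\varepsilon^2L)}{4pC_1c_1}\ge1 .
\]
Thus $B\le C$, and $8HBe^{-\beta\Delta}\le\gamma$ if $c_1$ is small enough. Every vector supplied by Proposition~\ref{prop:null} then satisfies
\begin{equation}\label{eq:peak}
2H|u_i^{(j)}|\le\gamma\,4^{-|i-j|}\qquad(i\ne j).
\end{equation}

\paragraph{A spike is not noticed before it is exposed.}
Fix $j\in J$. Stop the player when it first chooses a shift that exposes $j$, before the moments of that round are revealed. The resulting record $T_j$ is an adaptive linear observation. It determines whether $j$ is eventually exposed. If $j$ is never exposed, it also determines the output.

Let $e_j$ be the $j$th coordinate vector and let $0\le H'\le2H$. Form $u^{(j)}$ from the polynomial $q_t$ of the last completed round, with $q_0=1$. Then $H'u^{(j)}$ is invisible for $T_j$. Apply the second part of Proposition~\ref{prop:shear} with $b=H'e_j$, and use~\eqref{eq:peak}. For every fixed $a^0\in\R^N$, we get
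\begin{equation}\label{eq:stopped}
\TV\big(T_j(a^0+\xi),\,T_j(a^0+\xi+H'e_j)\big)\le C_*\gamma\le0.003 .
\end{equation}

\paragraph{Case (II): one spike.}
Choose $j$ uniformly from $J$. Take $a=\mathbf 1+\xi$ or $a=\mathbf 1+\xi+He_j$, each with probability $1/2$. In the first alternative the run is independent of $j$, so $j$ is exposed with probability at most $0.001$. By~\eqref{eq:stopped}, the laws of the output in the two alternatives are within total variation distance $0.01$. Success requires $X^p\le6\cdot2^pN$ in the first alternative and $X^p\ge7\cdot2^pN$ in the second. The success probability is therefore at most $0.505$, a contradiction.

\paragraph{Case (I): most spikes stay hidden.}
Let $S$ contain each index of $J$ independently with probability $s/|J|\le1/2$. Take
\[
a_i=1+\xi_i+\mathbf 1_{\{i\in S\}}\,H(1+\zeta_i),
\]
where all $\xi_i$ and $\zeta_i$ have density $\rho$ and are independent of each other and of $S$. Conditioning on $\zeta$ and $S\setminus\{j\}$ and applying~\eqref{eq:stopped}, we find
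\[
\mP(j\text{ exposed}\mid j\in S)\le\mP(j\text{ exposed}\mid j\notin S)+0.003\le2\,\mP(j\text{ exposed})+0.003 .
\]
Multiply by $s/|J|$ and sum over $J$. The expected number of exposed spikes is at most $0.005s$. By Markov's inequality, it exceeds $s/4$ with probability at most $0.02$. By Chebyshev's inequality, $\big||S|-s\big|>s/2$ with probability at most $4/s\le0.004$. Hence the event
\[
\mathcal G=\{|S|\le2s,\text{ and at least $s/4$ elements of $S$ are hidden}\}
\]
has probability at least $0.97$.

\paragraph{Case (I): moving the hidden spikes.}
Fix $S$ with $|S|\le2s$, so that $\sigma\le6N$. The player now makes an adaptive linear observation of $(\xi,\zeta)\in\R^{2N}$. Define a displacement $h$ as follows: for each hidden $j\in S$, add $1$ to $\zeta_j$ and add $H(u^{(j)}-e_j)$ to $\xi$. This adds the vectors $Hu^{(j)}$ to $a$, so $h$ is invisible.

By~\eqref{eq:peak}, the displacement of $\xi_i$ is at most $\gamma\sum_{j\in S\setminus\{i\}}4^{-|i-j|}$ in modulus. The displacement of $\zeta_i$ is at most $\mathbf 1_{\{i\in S\}}$. By Young's inequality, these bounds form a vector of Euclidean norm at most $\sqrt{2|S|}\le2\sqrt s$. Thus displacement by $h/(20C_*\sqrt s)$ changes the law of $(\xi,\zeta)$ by at most $0.1$.

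Each vector $Hu^{(j)}$ has coordinate sum at least $H-\gamma\ge H/2$. On $\mathcal G$, the scaled displacement therefore increases $\sigma$ by at least
\[
\frac{H\sqrt s}{160C_*}=\frac N{160C_*\sqrt s}\ge\frac{\varepsilon N}{160C_*\sqrt\mu}.
\]
We fix $\mu$ so small that this exceeds $12C_0\varepsilon N$. Then, on $\mathcal G$, the original and the displaced point cannot both be points of $[0,1]^{2N}$ at which the player succeeds. By~\eqref{eq:twopoint},
\[
2\,\mP(\text{success}\mid S)\le1.1+\mP(\mathcal G^c\mid S).
\]
This inequality is trivial if $|S|>2s$. Averaging over $S$ bounds the success probability by $0.565$, a contradiction.
\end{proof}

It remains to prove the term $1/\varepsilon$. For this we use random projectors, whose rank was studied in the product model by Swartworth and Woodruff~\cite[Appendix A]{SW}. We include the short argument for ranks that differ by one.

\begin{proposition}[Projectors]\label{prop:proj}
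For every real $p\ge1$, $n\ge2$ and $0<\varepsilon\le1/2$, we have $Q_p(n,\varepsilon)\ge c\min\{n,1/\varepsilon\}$.
\end{proposition}
\begin{proof}
Put $r=\lfloor\min\{n/2,1/(6p\varepsilon)\}\rfloor$. Since $Q_p\ge1$, we may assume $r\ge8$. Let $\A$ be a uniformly random orthogonal projector on $\R^{2r}$ of rank $r$ or $r+1$, padded with zeros. As $(1+1/r)^{1/p}>(1+\varepsilon)/(1-\varepsilon)$, an accurate estimate determines the rank. Each resolvent of $\A$ is a known combination of $\A$ and $\I$, so we may assume that all queries are products in $\R^{2r}$.

The span of the earlier queries and answers is invariant under $\A$, and $\A$ is known on it. We may therefore take each query $\bv$ to be a unit vector orthogonal to this span. After $t\le r/2$ queries, the restriction of $\A$ to the complement is a uniformly random projector in dimension $2(r-t)$, of rank $r-t$ or $r-t+1$. The next answer is $y\bv+\sqrt{y(1-y)}\,\bv'$. Here $\bv'$ is a uniformly random new orthonormal direction, and $y$ is independent of it. With $b=(r-t)/2$, the law of $y$ is $\mathrm{Beta}(b,b)$ or $\mathrm{Beta}(b+\frac12,b-\frac12)$.

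Write $\mathrm B$ for the beta function. Log-convexity gives $\mathrm B(b+\frac12,b-\frac12)\ge\mathrm B(b,b)$. The $\chi^2$ divergence of the second law from the first is thus at most
\[
\frac{\mathrm B(b+1,b-1)}{\mathrm B(b,b)}-1=\frac1{b-1}\le\frac8r .
\]
After $m\le r/2$ queries, the relative entropy between the two records is at most $8m/r$. Their total variation distance must be at least $1/3$, so Pinsker's inequality gives $m\ge r/36$.
\end{proof}

\begin{theorem}[Optimal number of queries]\label{thm:main}
For every non-integer $p>1$ there are $c,C>0$ such that, for all $n\ge2$ and $0<\varepsilon\le1/2$,
\[
c\min\{n,\ \varepsilon^{-1}+\Psi(\ln n,\varepsilon)\}\le Q_p(n,\varepsilon)\le C\min\{n,\ \varepsilon^{-1}+\Psi(\ln n,\varepsilon)\}.
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound put $m=Q_p(n,\varepsilon)\ge1$. We may assume that $n$ is large. If $\varepsilon<L^{-2}$, then $\Psi(L,\varepsilon)=O(1/\varepsilon)$, and Proposition~\ref{prop:proj} suffices.

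Let $\varepsilon\ge L^{-2}$. In view of Proposition~\ref{prop:proj}, we need only show that $m\ge c\,\Psi(L,\varepsilon)$. Here $\Psi(L,\varepsilon)=O(L\ln L)$, so we may assume $C_1m\le L^2$, and~\eqref{eq:standing} holds. If $\varepsilon^2L\ge1$, Proposition~\ref{prop:sparse} gives the claim. If $\varepsilon^2L<1$, it gives $L\le Cm$. Proposition~\ref{prop:dense} then yields
\[
\Psi(L,\varepsilon)\le CL\big(1+\ln(1/(\varepsilon^2L))\big)\le Cm.\qedhere
\]
\end{proof}

\begin{remark}
For fixed integer $p\ge1$, Hutch++ applied to $\A^p$ uses $O(1/\varepsilon)$ products~\cite{MMMW}. By Proposition~\ref{prop:proj}, $Q_p(n,\varepsilon)\asymp\min\{n,1/\varepsilon\}$ in that case. The term $\Psi$ is thus the entire additional cost of a non-integer exponent.
\end{remark}

\subsection{Shifts Chosen in Advance}\label{sec:nonadaptive}
The direct rational analogue of the estimator in~\cite{DSA} selects an approximation to $x^p$ from a rough bound on the size of $\A$, and then samples. The next result covers all methods of this kind.

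\begin{theorem}[Non-adaptive shifts]\label{thm:nonadaptive}
For every non-integer $p>1$ there are $c,C>0$ with the following property. Suppose that an algorithm chooses all its shifts, possibly at random, before seeing any answer. Its vectors may be chosen adaptively. If it has relative error at most $1/2$ with probability at least $2/3$ on every symmetric positive definite $n\times n$ matrix with $1\le\normP{\A}\le C$, then it makes at least $c\ln n$ queries.
\end{theorem}
\begin{proof}
For $C>3$ at least one query is needed, so we may assume that $n$ is large. Use the setting of Section~\ref{sec:needed} with $\varepsilon=1/2$, and put $H=13\cdot4^p$. If $m\le cL$ with $c$ small, then $N\le L$ and $\Delta$ is so large that~\eqref{eq:peak} holds.

Choose $j$ uniformly from $J$, and set $a_i=1/N+2^{-|i-j|}\xi_i$, with $\xi$ as before. With probability $1/2$, add $H$ to $a_j$. These vectors are admissible, and their matrices satisfy the assumption on the norm. Once the player's randomness is fixed, its shifts are fixed, so $j$ is hidden with probability at least $0.999$.

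Fix a hidden $j$. In the coordinates $\xi$, the invisible vector $Hu^{(j)}$ has entries $2^{|i-j|}Hu^{(j)}_i$. By~\eqref{eq:peak}, they differ from those of $He_j$ by a vector of $\ell^1$ norm at most $\gamma$. By the second part of Proposition~\ref{prop:shear}, the records in the two alternatives are within total variation distance $0.003$. After averaging over $j$, the outputs are within distance $0.01$.

Without the spike, $\sigma\le4$ and success requires $X^p\le12\cdot2^p$. With the spike, it requires $X^p\ge13\cdot2^p$. The success probability is at most $0.505$, a contradiction.
\end{proof}

\section{Conclusion}
For fixed non-integer $p>1$, shifted solves cannot make the cost of estimating the Schatten $p$-norm independent of the dimension. The optimal number of queries is given by~\eqref{eq:main}. At constant accuracy it is of order $\ln n/\ln\ln n$, and reaching this order requires poles that adapt to the matrix. The two forms of the term $\Psi$, which meet at $\varepsilon=(\ln n)^{-1/2}$, come from the same perturbation on a coarse and on a fine grid.

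Our constants are not uniform as $p$ grows or approaches an integer, and we have fixed the success probability. We have also charged the same price for every solve and assumed exact arithmetic. The results therefore do not say when Algorithm~\ref{alg} is faster in practice than a polynomial method, and we report no experiments. Natural next questions are the joint dependence on $p$, and a cost model in which reusing a factorization is cheaper than choosing a new shift.

\end{document}
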